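# Kernel Debiasing on Fitted States: One Likelihood Step Is Efficient for Every Invariant Analytic Target Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel debiased plug-in estimation (KDPE; Cho et al., 2024) seeks one fitted distribution that is efficient for many target parameters and is computed without influence functions. Its guarantee assumes convergence, remainder and Donsker conditions on the output of the algorithm. We replace these with a rate condition on the input. For point-treatment and longitudinal data with arbitrary covariates, we build a kernel on the nested conditional laws of the pre-estimate and take one penalized likelihood step. We show that: (i) if the pre-estimate converges faster than $n^{-1/4}$, the result is simultaneously efficient for *every* analytic parameter that is invariant to the coding of the covariates; (ii) this holds with a finite-sample bound free of the covariate dimension, no smoothness in the covariates, and a valid bootstrap; and (iii) no plug-in estimator has this property if invariance is dropped, or if analyticity is weakened to infinite differentiability.

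## 1 Introduction

One study often has to answer many questions: the average effect of a treatment, its heterogeneity, the values of several policies. Each answer is a functional $\psi(P^*)$ of the unknown distribution. Evaluating $\psi$ at a flexible estimate of $P^*$ leaves a first-order bias. The usual corrections are derived separately for each $\psi$ from its influence function (IF) $\phi$.

Cho, Mukhin, Gan and Malenica (2024) proposed to correct the distribution once, by iterating penalized likelihood steps in a reproducing kernel Hilbert space (RKHS). Their Theorem 2 gives

$$\psi(\widehat P)-\psi(P^*)=\mathbb P_n\phi_{P^*}+o_P(n^{-1/2}).\tag{1}$$

It assumes that the iteration reaches an interior fixed point $\widehat P$ with $dP^*/d\widehat P$ square integrable. It also assumes that the second-order remainder at $\widehat P$ is negligible, and that the IF at $\widehat P$ is consistent and has RKHS approximations forming a Donsker class.

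Two difficulties remain. As stated, these hypotheses can hold only for finitely supported $P^*$ (Remark 1). Also, a kernel fixed on the sample space requires IFs to be regular functions of the covariates, which is the kind of assumption that flexible learners are meant to avoid.

**Contributions.** We apply a kernel to what the pre-estimate *predicts* at each stage of an observation, its *fitted state*. This gives three results.

1. One bounded RKHS of functions of the states contains the IFs of all invariant analytic parameters, at all distributions (Proposition 2). The Donsker property thus becomes a conclusion.
2. One cross-fitted KDPE step in this RKHS, with penalty $n^{-1/2}$, achieves (1) uniformly over the parameters (Theorem 1). Apart from positivity, only a rate for the pre-estimate is assumed. The theorem also covers the bootstrap. For this estimator, it answers the questions on regularization, sample splitting and the bootstrap raised by Cho et al.
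3. Neither restriction on the parameters can be removed, for any plug-in estimator (Theorem 2).

Section 2 defines the parameter class. Section 3 gives the estimator and the main theorem, and Section 4 the impossibility result. Proofs are in the Appendix.

### 1.1 Related Works

*Parameter-specific methods.* Targeted maximum likelihood (van der Laan and Rubin, 2006) and double machine learning (Chernozhukov et al., 2018) accept black-box pre-estimates but correct them for a given target. So does calibrated debiasing (van der Laan, Luedtke and Carone, 2024), which also bootstraps with the initial fits held fixed.

*Universal plug-ins.* Bickel and Ritov (2003) asked when one estimate can serve many functionals, and showed that it cannot do so uniformly over all bounded linear ones. The undersmoothed highly adaptive lasso (van der Laan, Benkeser and Cai, 2023) relies on bounded variation in the covariates. Chen, Liu and Malenica (2026) replace the KDPE iteration by a flow, again with a kernel on the sample space.

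The closest work is Qiu, Luedtke and Carone (2021), to whom the idea of composing basis functions with an initial fit is due. They assume that the gradient is a smooth function of finitely many fitted functions, and possibly of the covariates. We derive the structure of the IF from invariance. Our states are infinite-dimensional, and the analyst does not have to identify the relevant nuisance functions.

*Tools.* Nested conditional laws go back to Hoover and Keisler (1984), and their iterated kernel embeddings appear in Salvi et al. (2021). Lions observed that the gradient of a law-invariant functional is a function of the underlying variable (see Carmona and Delarue, 2018). Cohen and DeVore (2016) approximate holomorphic maps by finitely many local Taylor series. Our sampling bound is an effective-dimension argument (Caponnetto and De Vito, 2007).

## 2 Problem Setup and Preliminaries

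We observe $n$ independent copies of $O=(O_1,\dots,O_T,Y)\sim P^*$. At stage $t$, $O_t=(A_t,X_t)$ consists of a treatment in a finite set $\mathcal A_t$ and a covariate in an arbitrary standard Borel space. Either may be trivial. The set $\mathcal A_1$ is a singleton, so $O_1$ is the baseline covariate. The outcome $Y$ lies in a compact metric space $\mathcal Y$. Data of the form $(X,A,Y)$ correspond to $T=2$.

Every law comes with everywhere-defined versions of its successive conditional distributions. Fix $c>0$ with $3c\max_t|\mathcal A_t|\le1$. The model $\mathcal M(c)$ consists of all laws under which each value of $A_t$ has probability at least $c$ given $O_{1:t-1}$.

**Notation.** We write $Pf=\int f\,dP$ and $\mathbb P_n$ for the empirical measure. The Hellinger distance is $d_H(P,Q)=\|\sqrt p-\sqrt q\|_2$, so that $\|P-Q\|_1\le2d_H(P,Q)$.

Fix nonzero continuous functions $e_i$ on $\mathcal Y$ with dense span and $\sum_i\|e_i\|_\infty\le1/2$. For a complex measure $u$, put $\|u\|_e^2=\sum_i|ue_i|^2$. An *outcome function* is a sum $\sum_i\beta_ie_i$ with $\beta\in\ell^2$. On a finite $\mathcal Y$, every function qualifies. On $[0,1]^d$, multiples of $(1+|j|)^{-d-1}\cos(\pi j\cdot y)$, $j\in\mathbb Z^d$, and the corresponding sines yield every $C^{d+1}$ function.

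### 2.1 States and Invariant Parameters

For $P\in\mathcal M(c)$, define backwards in time

$$Z_{T+1}=Y,\qquad N_t=\operatorname{Law}_P(Z_{t+1}\mid O_{1:t}),\qquad Z_t=(A_t,N_t),$$

ending with the nonrandom $Z_0=N_0(P)$. We call $Z_t$ the *state* at stage $t$. For data $(X,A,Y)$, the state $Z_1$ records the propensity score and the outcome laws under each treatment, given $X$.

The states take values in spaces that do not involve the covariates. Let $\mathcal Z_{T+1}=\mathcal Y$. Let $\mathcal N_t$ be the set of probability measures on $\mathcal Z_{t+1}$ that, if $t<T$, give each treatment value mass at least $c$. Put $\mathcal Z_t=\mathcal A_t\times\mathcal N_t$ and $\mathcal Z_0=\mathcal N_0$. With weak topologies, all these spaces are compact and metrizable.

**Definition 1 (Invariance).** A parameter is *invariant* if $\psi(P)=\Psi(N_0(P))$ for a continuous $\Psi:\mathcal N_0\to\mathbb R$.

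Such a parameter uses the covariates only through what they predict. It is unchanged if a covariate is recoded or independent noise is appended. A covariate whose numerical values matter, such as an effect modifier, can be copied into $Y$.

### 2.2 Analytic Parameters

We require $\psi$ to be analytic on finite conditional probability tables, with a bound independent of the size of the table.

A *$T$-frame* is a nonempty finite subset of $\mathcal Y$. For $t<T$, a *$t$-frame* is a finite set of branches, each carrying a value in $\mathcal A_{t+1}$ and a $(t+1)$-frame, with every value occurring. A frame is thus a finite tree.

A *table* assigns to each non-leaf node a row of complex weights on its children, summing to one. It is *admissible* if the weights are nonnegative and every non-outcome row gives each treatment value mass at least $c$. An admissible table $q$ on a $t$-frame describes a finitely supported law, and so has a state $N(q)\in\mathcal N_t$.

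The distance between two tables is the largest distance between corresponding rows, in $\|\cdot\|_e$ for outcome rows and in $\ell^1$ otherwise. Let $\mathcal U(\delta)$ be the set of tables at distance less than $\delta$ from an admissible one.

**Definition 2 (Analyticity).** For $0<\delta\le1$, let $\mathfrak F_\delta$ be the set of invariant parameters such that, on every $0$-frame, $q\mapsto\Psi(N(q))$ extends holomorphically to $\mathcal U(\delta)$ with modulus at most one. A parameter is *invariant analytic* if it is a multiple of a member of some $\mathfrak F_\delta$.

Membership can usually be read off a formula. Start with functions of the treatments and with regressions $E_P[f(Y)\mid O_{1:T}]=N_Tf$ of outcome functions. Apply finitely many of the following operations:

- take a conditional expectation given $O_{1:t}$, for some $0\le t<T$;
- apply a real-analytic function to finitely many quantities already formed.

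Conditioning integrates the last state against the preceding $N_t$, one stage at a time. Each quantity is therefore a continuous function on $\mathcal Z_0\times\dots\times\mathcal Z_T$. In the second operation, we require analyticity near the joint range of the arguments on this product.

**Proposition 1.** *The mean of any quantity so formed is an invariant analytic parameter.*

Division by a treatment probability is allowed, since it is at least $c$. Examples include longitudinal g-formula means, effects on the treated, overlap-weighted effects, incremental propensity score effects, the variance of the conditional treatment effect, and expected conditional covariances. Relative risks and odds ratios are then handled by the delta method.

## 3 Debiasing with an RKHS of States

### 3.1 The State Kernel

We define continuous kernels $K_t\le1$ on $\mathcal Z_t$, starting from

$$K_{T+1}(y,y')=\tfrac12+\sum_i\frac{e_i(y)e_i(y')}{\|e_i\|_\infty}.$$

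Given $K_{t+1}$, let $\mu(\nu)=\int K_{t+1}(z,\cdot)\,\nu(dz)$. This mean embedding is continuous on the compact set $\mathcal N_t$, in which states of admissible tables are dense. For each $j\ge1$, choose finitely many such states $\nu_{ji}$ so that the sets $\{\nu:\|\mu(\nu)-\mu(\nu_{ji})\|<2^{-j}\}$ cover $\mathcal N_t$. Let $(\chi_{ji})_i$ be a continuous partition of unity subordinate to this cover. Set

$$K_t\big((a,\nu),(a',\nu')\big)=\mathbf 1\{a=a'\}\sum_{j\ge1}2^{-j}\sum_i\frac{\chi_{ji}(\nu)\chi_{ji}(\nu')}{2-4^j\langle\mu(\nu)-\mu(\nu_{ji}),\,\mu(\nu')-\mu(\nu_{ji})\rangle}.\tag{2}$$

Terms with zero numerator are omitted, and the remaining denominators are at least one. Expanding $1/(2-x)$ shows that $K_t$ is a positive semidefinite kernel. The *state kernel* is $\mathcal K=\prod_{t=1}^{T+1}K_t$.

Below, $C$ denotes constants depending only on $\delta$, $T$, $c$, the sets $\mathcal A_t$, the functions $e_i$ and these fixed kernels.

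**Proposition 2 (One RKHS for all influence functions).** *Let $\psi\in\mathfrak F_\delta$ and $P\in\mathcal M(3c)$. Then $\psi$ is pathwise differentiable along the submodels $(1+\epsilon h)P$ with bounded mean-zero $h$. Its IF is $\phi_{\psi,P}=G(Z_1,\dots,Z_{T+1})$, where $G$ has norm at most $C$ in the RKHS of $\mathcal K$.*

### 3.2 The Estimator

Split the sample into two folds whose sizes $n_1,n_2$ differ by at most one. For fold $k$, with empirical measure $\mathbb P_{n,k}$, proceed as follows.

1. From the other fold, obtain any pre-estimate $Q_k$ of the conditional laws of $O_2,\dots,O_T,Y$ given their pasts, with treatment probabilities at least $3c$. Let $P_k^0$ draw $O_1$ from $\mathbb P_{n,k}$ and the remaining variables from $Q_k$.
2. Let $Z(o)=(Z_1,\dots,Z_{T+1})$ be the states computed under $Q_k$. Let $\mathcal H$ be the RKHS of $\mathcal K(Z(o),Z(o'))$.
3. Compute

$$\hat h_k=\operatorname*{arg\,min}_{h\in\mathcal H:\ P_k^0h=0,\ \|h\|\le1/2}\ -\mathbb P_{n,k}\log(1+h)+n^{-1/2}\|h\|^2.\tag{3}$$

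Return the single probability distribution

$$\widehat P=\sum_{k=1}^2\frac{n_k}{n}\widehat P_k,\qquad \widehat P_k=(1+\hat h_k)P_k^0.$$

In this mixture, the fold index is recorded as part of the baseline covariate. This is redundant when the folds share no baseline value.

Problem (3) is the likelihood step of Cho et al., with a norm constraint that ensures $|h|\le1/2$. Their representer argument reduces it to a convex program in $n_k$ variables. No part of the procedure depends on $\psi$ or $\delta$.

We measure the error of the pre-estimates by

$$r_n^2=\sum_{k=1}^2\sum_{t=1}^TP^*\Big[d_H^2\big(N_t,\ \operatorname{Law}_{P^*}(Z_{t+1}\mid O_{1:t})\big)\Big],$$

where $N_t$ and $Z_{t+1}$ are computed under $Q_k$, held fixed. By data processing, $r_n^2$ is at most the sum of the mean squared Hellinger errors of the fitted conditional laws. For data $(X,A,Y)$, it involves only the propensity score and the outcome law. No density of the baseline covariate is estimated.

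**Assumption 1.** $r_n=o_P(n^{-1/4})$.

**Theorem 1 (Simultaneous asymptotic linearity and efficiency).** *Let $P^*\in\mathcal M(3c)$ and $0<\delta\le1$.*

*(i) There are numbers $\omega_n\to0$, depending only on $\mathcal K$, and random variables $V_n\ge0$ with $EV_n^2\le\omega_nn^{-1/2}$, such that for every $n\ge2$*

$$\sup_{\psi\in\mathfrak F_\delta}\big|\psi(\widehat P)-\psi(P^*)-\mathbb P_n\phi_{\psi,P^*}\big|\le C\big\{(r_n+V_n)^2+n^{-1/4}(r_n+V_n)\big\}.\tag{4}$$

*(ii) Under Assumption 1, the left side of (4) is $o_P(n^{-1/2})$. Hence $\psi(\widehat P)$ is regular and efficient for every invariant analytic $\psi$. The process $\sqrt n\{\psi(\widehat P)-\psi(P^*)\}$ converges in $\ell^\infty(\mathfrak F_\delta)$ to a tight centered Gaussian process with covariance $P^*[\phi_{\psi,P^*}\phi_{\psi',P^*}]$.*

*(iii) Let $\widehat P^\sharp$ be recomputed after resampling each fold with replacement, keeping $Q_1,Q_2$ fixed. Under Assumption 1, $\sqrt n\{\psi(\widehat P^\sharp)-\psi(\widehat P)\}$ converges to the same process, conditionally on the data, in probability.*

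The bound is uniform over distributions, learners and covariate spaces. Without Assumption 1, it gives the error $O_P(n^{-1/2}+r_n^2)$. This is the order of the structure-agnostic lower bound for a single expected conditional covariance with both nuisance errors of size $r_n$ (Balakrishnan, Kennedy and Wasserman, 2023).

The proof (Appendix A.4) has three steps. Step 1 bounds the sampling error using compactness of the state spaces. Step 2 shows that (3) approximately solves all score equations in $\mathcal H$ while moving the pre-estimate very little. Step 3 combines this with Proposition 2 and a second-order expansion.

**Remark 1 (Exact score equations).** At the fixed point assumed by Cho et al., their Proposition 2 gives $\mathbb P_nh=0$ for every RKHS function with $\widehat Ph=0$. The two measures are then proportional as functionals on the RKHS. A universal RKHS is dense in $L^1(\mathbb P_n+\widehat P)$, so $\widehat P=\mathbb P_n$. Existence of $dP^*/d\widehat P$ then forces $P^*$ to be carried by the sample. For this reason we solve the equations only approximately.

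## 4 Limits of Simultaneous Debiasing

We now show that both restrictions on $\psi$ are needed. Take $T=1$ and $Y=(W,B)\in[0,1]\times\{-1,1\}$. For the $e_i$, use $u_i(W)$ and $Bu_i(W)$, where the $u_i$ are weighted trigonometric functions as in Section 2. Put

$$\xi_P(x)=(E_P[u_i(W)\mid X=x])_i\in\ell^2,\qquad\theta_P(x)=E_P[B\mid X=x].$$

Consider parameters $\psi(P)=E_P[F_0+F_1\theta_P(X)+F_2\theta_P(X)^2]$ of two kinds.

- **Invariant and infinitely differentiable:** $F_i=F_i(\xi_P(X))$, where $F_i:\ell^2\to\mathbb R$ is bounded and has bounded Fréchet derivatives of every order.
- **Polynomial, without invariance:** $F_i=F_i(X)$ is any bounded function.

For any one such parameter, the one-step estimator has bias $O(r_n^2)$ by Taylor's formula, so it is efficient under Assumption 1. A common plug-in cannot even attain the root-$n$ rate.

**Theorem 2 (Impossibility).** *Fix $1/4<\rho<1/2$ and either class above. Let $\widehat P_n$ be any sequence of distribution estimators based on the sample and a pre-estimate. There exist a law $P^*$ with a countable covariate space, a parameter $\psi$ in the class, and nonrandom pre-estimates with Hellinger error at most $n^{-\rho}$, such that $\sqrt n\{\psi(\widehat P_n)-\psi(P^*)\}$ is not bounded in probability. Neither $P^*$ nor $\psi$ depends on $n$.*

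## 5 Conclusions and Practical Benefits

After one convex program per fold, an analyst can store $\widehat P$ and its bootstrap copies. Any invariant analytic parameter can later be estimated efficiently, with a confidence interval, by evaluating it on these distributions.

The result has limits. Treatments are discrete. Assumption 1 does not let one nuisance compensate for another, as a doubly robust method for a single target does. The kernel (2) is explicit, but we have not bounded the cost of evaluating it or the speed at which $\omega_n$ decreases.

## Appendix A: Theory

### A.1 Proof of Proposition 1

Invariance follows from the representation on the states given in Section 2.2. For analyticity, we show by induction that each quantity has the following property. There are $\delta,L>0$, independent of the frame, such that its value at each leaf extends holomorphically to $\mathcal U(\delta)$. Moreover, its values at $q$ and at an admissible $q_0$ differ by at most $L\operatorname{dist}(q,q_0)$ whenever this distance is below $\delta$.

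This is trivial for functions of the treatments. For regressions, $|(w-w_0)f|\le\|\beta\|_2\|w-w_0\|_e$. Averaging against a row preserves the property, because the quantities are bounded and rows are compared in $\ell^1$. Finally, a function analytic near a compact real set has a bounded Lipschitz holomorphic extension to a complex neighborhood. It can be composed with its arguments after decreasing $\delta$. ∎

### A.2 Analytic Functions of States

Let $\mathcal N_t^\circ$ be the set of states of admissible tables on $t$-frames. Define $\mathcal Z_t^\circ$ accordingly, with $\mathcal Z_{T+1}^\circ=\mathcal Y$. The set $\mathcal N_t^\circ$ consists of the finitely supported members of $\mathcal N_t$ carried by $\mathcal Z_{t+1}^\circ$. It is convex and, by induction, dense.

Let $F$ map a finite product of sets $\mathcal Z_t^\circ$ or $\mathcal N_t^\circ$ into a complex Hilbert space $E$. For each argument of level $t\le T$, fix a $t$-frame and any treatment value, and substitute $N(q)$. For each argument of level $T+1$, fix a $T$-frame and integrate against an admissible row $q$. Write $\|F\|_\delta\le M$ if every function of tables so obtained extends holomorphically to the product of the sets $\mathcal U(\delta)$, with norm at most $M$.

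Each $\mathcal U(\delta)$ is convex, and the admissible tables have nonempty interior among real tables. We thus have an *identity principle*: holomorphic functions that agree on admissible tables agree everywhere.

In particular, we may *freeze* some arguments at complex tables in $\mathcal U(\delta)$. What remains is a function of the states of the other arguments, with $\|\cdot\|_\delta\le M$. Indeed, independence of the table representing a state, and affinity in the row representing a level-$(T+1)$ argument, persist by the identity principle in the frozen arguments.

**Lemma 1 (Taylor kernels).** *Let $F:\mathcal N_t^\circ\to E$ satisfy $\|F\|_\delta\le M$.*

*(a) For $\nu\in\mathcal N_t^\circ$ and $k\ge1$, there is a function $G_k^\nu$ on $(\mathcal Z_{t+1}^\circ)^k$ with $\|G_k^\nu\|_\delta\le M(6/\delta)^k$, and $\nu G_1^\nu=0$. Along any segment $\nu_s=\nu_0+su$ in $\mathcal N_t^\circ$, the function $F(\nu_s)$ is analytic on $[0,1]$, with $k$th derivative $k!\int G_k^{\nu_s}\,du^{\otimes k}$.*

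*(b) The function $\partial F(\nu,z)=G_1^\nu(z)$ satisfies $\|\partial F\|_{\delta/2}\le6M/\delta$. This also holds jointly when $F$ has further arguments.*

*Proof.* First let $t<T$. For a finite set $\Gamma\subset\mathcal Z_{t+1}^\circ$ containing all treatment values, form a frame with one branch for each $z\in\Gamma$, carrying an admissible subtable that represents $z$. Varying the root row gives a holomorphic function $F_\Gamma$ of complex measures on $\Gamma$.

Consider any table in $\mathcal U(\delta)$ with root row $w$ and admissible subtables, whose branches have states $z_b\in\Gamma$. The extension of $F$ at this table equals

$$F_\Gamma\Big(\sum_bw_b\delta_{z_b}\Big).\tag{5}$$

Indeed, merging weights contracts $\ell^1$ distances, and both expressions are holomorphic in $w$ and agree for admissible $w$. In particular, the functions $F_\Gamma$ are consistent as $\Gamma$ grows. For large enough $\Gamma$, define

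$$G_k^\nu(z_1,\dots,z_k)=\frac1{k!}D^kF_\Gamma(\nu)[\delta_{z_1}-\nu,\dots,\delta_{z_k}-\nu].$$

Multilinearity gives the derivative formula and $\nu G_1^\nu=0$.

To bound $G_k^\nu$, start from an admissible table for $\nu$. Attach $k$ new branches with weights $\zeta_i$ and arbitrary subtables $q_i\in\mathcal U(\delta)$. Multiply the old root row by $1-\sum_i\zeta_i$. If all $|\zeta_i|<\delta/(2k)$, the new table lies in $\mathcal U(\delta)$, because distance is a maximum over rows.

Apply $\frac1{k!}\partial_{\zeta_1}\cdots\partial_{\zeta_k}$ at $\zeta=0$ to the extension of $F$. The result is holomorphic in $(q_i)$. By (5), it equals $G_k^\nu$ when the $q_i$ are admissible. Cauchy's inequality bounds it by $M(2k/\delta)^k/k!\le M(6/\delta)^k$.

For (b), attach one branch, and let both the old table and the new subtable range over $\mathcal U(\delta/2)$. The root row moves by at most $3|\zeta|$. Cauchy's inequality therefore applies on $|\zeta|<\delta/6$. Further arguments are carried along unchanged.

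For $t=T$, the set $\Gamma$ is itself a frame. Use the rows $\nu+\sum_i\zeta_i(q_i-\nu)$ in (a), and $q+\zeta(q_1-q)$ in (b). The differences have $\|\cdot\|_e$ at most two, so the same bounds hold. ∎

Let $\mathcal H_t$ be the complexified RKHS of $K_t$, for $0\le t\le T+1$.

**Lemma 2 (Embedding).** *There are constants $b_t=b_t(\delta)$, independent of $E$, with the following property. Every $F:\prod_{i=1}^k\mathcal Z_{t_i}^\circ\to E$ with $\|F\|_\delta\le M$ is the restriction of a unique element of $\mathcal H_{t_1}\otimes\dots\otimes\mathcal H_{t_k}\otimes E$, of norm at most $M\prod_ib_{t_i}$. In particular, $F$ extends continuously.*

*Proof.* Uniqueness follows from density and continuity of the kernels.

*From one argument to several.* Suppose the one-argument statement holds at the levels involved. Freeze all arguments except the first. This gives an element of $\mathcal H_{t_1}\otimes E$ of norm at most $b_{t_1}M$. Its evaluations on $\mathcal Z_{t_1}^\circ$ are holomorphic in the frozen tables. The corresponding functionals span a dense set, so this bounded Hilbert-valued map is holomorphic. It defines a function of the remaining states with $\|\cdot\|_\delta\le b_{t_1}M$. Repeat with $\mathcal H_{t_1}\otimes E$ in place of $E$.

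*Level $T+1$.* Cauchy's inequality gives $\|uF\|\le(M/\delta)\|u\|_e$ for every finitely supported $u$ of mass zero. Hence $uF=A((ue_i)_i)$ for an operator $A:\ell^2\to E$ of norm at most $M/\delta$. It follows that $F=v_0+\sum_ie_iv_i$, with $\|v_i\|\le M/\delta$ for $i\ge1$ and $\|v_0\|\le2M/\delta$. Its squared norm is at most

$$2\|v_0\|^2+\sum_i\|e_i\|_\infty\|v_i\|^2\le9M^2/\delta^2.$$

*From level $t+1$ to level $t$.* Treat each treatment value separately, and put $R=6b_{t+1}/\delta$. By Lemma 1 and the several-argument statement, $G_k^\nu$ has norm at most $MR^k$ in $\mathcal H_{t+1}^{\otimes k}\otimes E$. Put $G_0^\nu=F(\nu)$, and choose $j\ge1$ with $2^j\ge2R$.

Suppose $\nu\in\mathcal N_t^\circ$ and $\chi_{ji}(\nu)>0$. The $k$th Taylor coefficient of $F$ along the segment from $\nu_{ji}$ to $\nu$ has norm at most $M(R2^{-j})^k\le M2^{-k}$. The series therefore converges on $|s|<2$. By analyticity, it represents $F$ on the whole segment. Thus

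$$F(\nu)=\sum_i\chi_{ji}(\nu)\sum_{k\ge0}\big\langle G_k^{\nu_{ji}},(\mu(\nu)-\mu(\nu_{ji}))^{\otimes k}\big\rangle .$$

The kernel (2) has features

$$2^{-j/2}\,2^{-(k+1)/2}\,2^{jk}\,\chi_{ji}(\nu)\,(\mu(\nu)-\mu(\nu_{ji}))^{\otimes k}.$$

If the $j$th cover has $I_j$ members, the squared norm of $F$ is consequently at most

$$I_j\sum_{k\ge0}2^{j+k+1}4^{-jk}M^2R^{2k}\le2^{j+2}I_jM^2.\qquad∎$$

### A.3 Proof of Proposition 2

Let $g_0=\Psi$. Define $g_{t+1}(z_0,\dots,z_{t+1})=\partial g_t$, differentiating in the measure component of $z_t$. Put $\delta'=2^{-T-1}\delta$. Lemma 1(b) gives $\|g_t\|_{\delta'}\le C$. Extend these functions by Lemma 2, and set

$$\phi_P=\sum_{t=1}^{T+1}g_t(Z_0,\dots,Z_t).$$

Each term has conditional mean zero given its past. For fixed $Z_0$, Lemma 2 bounds the norm of the sum in the RKHS of $\mathcal K$ by $C$. It remains to show that $\phi_P$ is the IF.

On $\mathcal N_t$, define

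$$d_t(\nu,\nu')=\sup\{|(\nu-\nu')G|:\ G\text{ scalar on }\mathcal Z_{t+1},\ \|G\|_{\delta'}\le1\}.$$

This pseudometric is convex in each argument and at most $\|\nu-\nu'\|_1$. By Lemma 2 it is at most $C\|\mu(\nu)-\mu(\nu')\|$, hence continuous.

For $P,P'\in\mathcal M(c)$ on the same sample space, let $Z_t,N_t$ and $Z_t',N_t'$ denote their respective states. Put

$$v_t=d_t\big(N_t,\operatorname{Law}_{P'}(Z_{t+1}\mid O_{1:t})\big),\qquad\Delta(P',P)^2=\sum_{t=0}^TP'v_t^2.$$

**Lemma 3 (Expansion).** *With $\Delta=\Delta(P',P)$,*

$$|\psi(P')-\psi(P)-P'\phi_P|\le C\Delta^2,\qquad d_0(N_0,N_0')+\|\phi_P-\phi_{P'}\|_{L^2(P')}\le C\Delta.$$

*If $P\in\mathcal M(3c)$, $Ph=0$ and $|h|\le1/2$, then $P'=(1+h)P$ lies in $\mathcal M(c)$ and $\Delta^2\le6Ph^2$.*

*Proof.* For scalar $F$ on $\mathcal N_t$ with $\|F\|_{\delta'}\le1$, we claim that

$$|F(\nu')-F(\nu)|\le Cd_t(\nu,\nu'),\qquad|F(\nu')-F(\nu)-\nu'\partial F(\nu,\cdot)|\le Cd_t(\nu,\nu')^2.\tag{6}$$

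On $\mathcal N_t^\circ$, apply Lemma 1(a) along the segment with $u=\nu'-\nu$. The first derivative is at most $Cd_t$ in modulus. Freezing the second argument of $G_2$ shows that $z'\mapsto\int G_2(z,z')\,u(dz)$ has $\|\cdot\|_{\delta'}\le Cd_t$. The second derivative is therefore at most $Cd_t^2$. Continuity extends (6) to all states, including the other arguments when $F$ is a section of $g_t$.

Put $D_t=d_t(N_t,N_t')$ and $D_{T+1}=0$. The triangle inequality and the first part of (6) give

$$D_t\le v_t+CP'[D_{t+1}\mid O_{1:t}].$$

Hence $\sum_tP'D_t^2\le C\Delta^2$. Each $g_t$ is Lipschitz in every measure argument by (6), which proves the second bound of the lemma.

The second part of (6) gives, for $0\le t\le T$,

$$g_t(Z_{0:t-1},Z_t')=g_t(Z_{0:t})+P'[g_{t+1}(Z_{0:t},Z_{t+1}')\mid O_{1:t}]+O(D_t^2).$$

Take $P'$-expectations and telescope, using $Z_{T+1}'=Z_{T+1}$. This proves the first bound.

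For the last assertion, let $h_t=P[h\mid O_{1:t}]$ and $h_{T+1}=h$. The conditional law of the next variable is multiplied by $(1+h_{t+1})/(1+h_t)\ge1/3$, so $P'\in\mathcal M(c)$. Also $v_t\le2P[|h_{t+1}-h_t|\mid O_{1:t}]$. Now use $dP'/dP\le3/2$ and orthogonality of martingale increments. ∎

Taking $P'=(1+\epsilon h)P$ gives $\psi(P')-\psi(P)=\epsilon P[h\phi_P]+O(\epsilon^2)$. This proves Proposition 2. ∎

### A.4 Proof of Theorem 1

Fix one fold and condition on the other. Write $m\ge n/3$ for its size, $\mathbb P_m$ for its empirical measure, and $r^2$ for its contribution to $r_n^2$. Put $\lambda=n^{-1/2}$ and $P^0=P_k^0$. Let $\bar P$ draw $O_1$ from $P^*$ and the remaining variables from $Q_k$. The laws $\bar P$ and $P^0$ share the states $Z=(Z_1,\dots,Z_{T+1})$. By Lemma 2, the constant $1$ lies in $\mathcal H$ and has norm at most $C$.

**Step 1: sampling error.** Let $Z^*$ be the states under $P^*$, and put

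$$\kappa(o)=\big(\mathcal K(Z(o),\cdot),\ \mathcal K(Z^*(o),\cdot)\big).$$

Then $\|\kappa\|^2\le2$, and $\kappa$ takes values in a compact set $\mathcal C$ depending only on $\mathcal K$. Let $\|\cdot\|_+$ be the norm of the RKHS with feature map $\kappa$. On $\mathcal H$ we have $\|\cdot\|_+\le\|\cdot\|$.

Let $(\eta,R)$ be either $(\mathbb P_m-P^*,P^*)$ or $(P^0-\bar P,\bar P)$. Define

$$\Sigma=R[\kappa\otimes\kappa],\qquad V_\eta=\big\|(\Sigma+\lambda)^{-1/2}\eta[\kappa\otimes\kappa]\big\|_{\mathrm{HS}}.$$

Cauchy–Schwarz gives

$$|\eta(fg)|\le V_\eta\|f\|_+\big(Rg^2+\lambda\|g\|_+^2\big)^{1/2}.\tag{7}$$

In both cases, $\eta+R$ is an average of $m$ independent random probability measures with mean $R$. Jensen's inequality therefore gives $EV_\eta^2\le(2/m)\operatorname{tr}\{\Sigma(\Sigma+\lambda)^{-1}\}$.

The operator in this trace is bounded by both $I$ and $\Sigma/\lambda$. Splitting the trace over a finite-dimensional subspace $L$ and its orthogonal complement yields

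$$EV_\eta^2\le\frac2{m\lambda}\inf_L\Big\{\lambda\dim L+\sup_{x\in\mathcal C}\operatorname{dist}(x,L)^2\Big\}.\tag{8}$$

The infimum tends to zero with $\lambda$, by compactness. Let $V$ be the sum of the two variables $V_\eta$, and put $\varepsilon=r+V$. The sum $V_n$ of the variables $V$ over both folds satisfies the moment bound in the theorem.

**Step 2: score equations.** We first compare the laws of $Z$ under $P^*$ and $\bar P$. Let $R_t$ draw $Z_{1:t}$ under $P^*$, and each later state from the preceding $N_s$. Then $R_1$ is the law under $\bar P$, and $R_{T+1}$ is the law under $P^*$. Moreover,

$$d_H^2(R_t,R_{t+1})=P^*d_H^2\big(N_t,\operatorname{Law}_{P^*}(Z_{t+1}\mid Z_{1:t})\big).$$

By convexity, this is at most the $t$th term of $r^2$. Hence $d_H(R_1,R_{T+1})\le\sqrt T\,r$. For any bounded function $g$ of $Z$, Cauchy–Schwarz now gives

$$|(P^*-\bar P)g|\le\sqrt{2T}\,r\,\{(P^*+\bar P)g^2\}^{1/2}.\tag{9}$$

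Problem (3) minimizes a continuous, strongly convex function on a closed ball of a Hilbert space, so it has a unique solution $h$. Its first-order condition is

$$\mathbb P_m\frac f{1+h}=2\Lambda\langle h,f\rangle\qquad(f\in\mathcal H,\ P^0f=0),\tag{10}$$

where $\Lambda\ge\lambda$, with equality unless $\|h\|=1/2$.

Put $s^2=(P^*+\bar P)h^2$ and $u^2=s^2+\Lambda\|h\|^2$. By (7) and (9), for every $f\in\mathcal H$,

$$|(R-R')(fh)|\le C\varepsilon u\|f\|\qquad\text{for all }R,R'\in\{\mathbb P_m,P^*,\bar P,P^0\}.\tag{11}$$

With $f=1$, this gives $|\mathbb P_mh|\le C\varepsilon u$. With $f=h$, it shows that $\mathbb P_mh^2$ and $P^0h^2$ are within $C\varepsilon u$ of $s^2/2$. Taking $f=h$ in (10),

$$2\Lambda\|h\|^2\le\mathbb P_mh-\tfrac23\mathbb P_mh^2\le C\varepsilon u-\tfrac13s^2.$$

Therefore

$$u\le C\varepsilon,\qquad\mathbb P_mh^2+P^0h^2\le C\varepsilon^2.\tag{12}$$

If $\Lambda=\lambda$, then $\Lambda\|h\|\le C\sqrt\lambda\,\varepsilon$. Otherwise $\Lambda\|h\|=2\Lambda\|h\|^2\le C\varepsilon^2$.

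Substitute $1/(1+h)=1-h+h^2/(1+h)$ in (10). For $P^0f=0$, this gives

$$(\mathbb P_m-\widehat P_k)f=2\Lambda\langle h,f\rangle+(\mathbb P_m-P^0)(fh)-\mathbb P_m\frac{fh^2}{1+h}.$$

Centering $f$ multiplies its norm by at most $C$ and does not change the left side. By (11) and (12),

$$|(\mathbb P_m-\widehat P_k)f|\le C(\varepsilon^2+\sqrt\lambda\,\varepsilon)\|f\|\qquad\text{for all }f\in\mathcal H.\tag{13}$$

**Step 3: expansion.** The definition of $r$ gives $\Delta(P^*,\bar P)\le2r$. Lemma 3 and (12) give $\Delta(\widehat P_k,P^0)\le C\varepsilon$. Replacing $P^0$ by $\bar P$ changes only $v_0$, and by at most $d_0(N_0(P^0),N_0(\bar P))$. This is at most $CV$, by Lemma 2 and (7) with $f=1$. Hence $\Delta(\widehat P_k,\bar P)\le C\varepsilon$.

Expand both $\psi(\widehat P_k)$ and $\psi(P^*)$ at $\bar P$ by Lemma 3. Then apply (13), using $\|\phi_{\bar P}\|\le C$ from Proposition 2:

$$\psi(\widehat P_k)-\psi(P^*)=(\widehat P_k-P^*)\phi_{\bar P}+O(\varepsilon^2)=(\mathbb P_m-P^*)\phi_{\bar P}+O(\varepsilon^2+\sqrt\lambda\,\varepsilon).$$

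The difference $g=\phi_{\bar P}-\phi_{P^*}$ satisfies $\|g\|_+\le C$ and $P^*g^2\le Cr^2$. By (7), $|(\mathbb P_m-P^*)g|\le CV(r+\sqrt\lambda)$. Thus, uniformly over $\mathfrak F_\delta$,

$$\psi(\widehat P_k)-\psi(P^*)=\mathbb P_m\phi_{P^*}+O(\varepsilon^2+\sqrt\lambda\,\varepsilon).\tag{14}$$

It remains to combine the folds. Since the fold index is recorded, $N_0(\widehat P)=\sum_k(n_k/n)N_0(\widehat P_k)$. By Lemma 3, each $N_0(\widehat P_k)$ is within $C(r_n+V_n)$ of $N_0(P^*)$ in $d_0$. By convexity, so is their mixture. Apply the second part of (6) to $\Psi$ at $N_0(P^*)$. The linear terms average exactly, so

$$\psi(\widehat P)=\sum_k\frac{n_k}n\psi(\widehat P_k)+O\big((r_n+V_n)^2\big).$$

Together with (14), this proves (i).

**Parts (ii) and (iii).** Under Assumption 1, $r_n+V_n=o_P(n^{-1/4})$, which gives uniform asymptotic linearity. Bounded scores are dense in $L_0^2(P^*)$, so $\phi_{P^*}$ is the efficient IF. Asymptotic linearity with the efficient IF implies regularity and efficiency (van der Vaart, 1998, Lemma 25.23).

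By Proposition 2, the process $\psi\mapsto\mathbb P_n\phi_{\psi,P^*}$ is the image of $(\mathbb P_n-P^*)\mathcal K(Z^*,\cdot)$ under a bounded linear map into $\ell^\infty(\mathfrak F_\delta)$. The central limit theorem in separable Hilbert space proves (ii).

After resampling, the second moments in Step 1 increase by a factor of at most two. Steps 2 and 3 are deterministic given (7). Hence, uniformly in $\psi$,

$$\psi(\widehat P^\sharp)-\psi(\widehat P)=(\mathbb P_n^\sharp-\mathbb P_n)\phi_{\psi,P^*}+o_P(n^{-1/2}).$$

The bootstrap is consistent for the mean of bounded random elements of a separable Hilbert space (Giné and Zinn, 1990). Applying this to the two independently resampled folds proves (iii). ∎

### A.5 Proof of Theorem 2

We treat the first class and indicate the change for the second at the end. Put $\gamma=(1/2-\rho)/2$.

**Construction.** The set $\Xi\subset\ell^2$ of vectors $(\nu u_i)_i$, with $\nu$ a law on $[0,1]$, is convex and infinite-dimensional. Choose disjoint open balls centered in $\Xi$, indexed by $l\ge1$. The inner half of each ball contains simplices in $\Xi$ of every dimension. For any $p$ and all small $\epsilon$, it therefore contains at least $\epsilon^{-p}$ points of $\Xi$ that are $3\epsilon$ apart.

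We can thus choose increasing integers $n_l$ with $n_l^\gamma\ge l\,4^{l+2}$ and, writing $\epsilon_l=n_l^{-\gamma/(2l)}$, points $\xi_{lj}\in\Xi$ for $j\le n_l^3$. For each $l$, these points are $3\epsilon_l$ apart and their $\epsilon_l$-neighborhoods lie in the $l$th ball.

Take a smooth $\beta:\mathbb R\to[0,1]$ with $\beta(0)=1$ that vanishes on $[1,\infty)$. Put

$$\beta_{lj}(\xi)=\beta(\|\xi-\xi_{lj}\|^2/\epsilon_l^2),\qquad a_l=n_l^{-\rho},\qquad b_l=n_l^{-\gamma}.$$

At most one $\beta_{lj}$ is nonzero at any point.

Given signs $\sigma_{lj}$, define $P^*$ as follows. The covariate equals $(l,j)$ with probability $2^{-l}n_l^{-3}$. Given this value, $W$ and $B$ are independent, $W$ has the law with feature mean $\xi_{lj}$, and $B$ has mean $a_l\sigma_{lj}$.

For $n_{l-1}<n\le n_l$, where $n_0=0$, the pre-estimate is exact except that it sets the mean of $B$ to zero in blocks $l,l+1,\dots$. Its Hellinger error is at most $a_l\le n^{-\rho}$.

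Given further signs $\tau_l$, define

$$\psi_0(P)=E_P\sum_{l,j}b_l\,\beta_{lj}(\xi_P)(\theta_P-a_l\sigma_{lj})^2,\qquad\psi_1(P)=E_P\sum_{l,j}\tau_lb_l\sigma_{lj}\,\beta_{lj}(\xi_P)\,\theta_P.$$

The $k$th derivatives of the coefficients in block $l$ are bounded by a constant depending on $k$ times $b_l\epsilon_l^{-k}$. For $l\ge k$, this last quantity is at most $n_l^{-\gamma/2}$, which is summable. Both parameters therefore belong to the first class. Also $\psi_0(P^*)=0$.

**Failure at $n=n_l$.** Draw all signs independently and uniformly. Put $w_j=E_{\widehat P_n}[\beta_{lj}(\xi_{\widehat P_n})\theta_{\widehat P_n}]$. These numbers depend only on the sample and the pre-estimate.

*Case 1: $\sum_j|w_j|>2^{-l-1}$.* Cauchy–Schwarz gives $\sum_j|w_j|\le a_l+\{\psi_0(\widehat P_n)/b_l\}^{1/2}$. Since $a_l\le2^{-l-2}$,

$$\psi_0(\widehat P_n)\ge4^{-l-2}b_l\ge l/\sqrt n.$$

*Case 2: $\sum_j|w_j|\le2^{-l-1}$.* The contribution of block $l$ to the error for $\psi_1$ is $\tau_lb_lD$, where

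$$D=\sum_j\sigma_{lj}w_j-2^{-l}a_l.$$

Outside an event of probability at most $1/n$, no covariate value in block $l$ is observed twice. Condition on such a sample and on the pre-estimate. The signs $\sigma_{lj}$ are then independent, with means $0$ or $\pm a_l$. Hence $|ED|\ge2^{-l-1}a_l$.

Each centered sign has fourth moment at most three times its squared variance. It follows that

$$ED^4\le8\{(ED)^4+3(\operatorname{Var}D)^2\}\le24(ED^2)^2.$$

The Paley–Zygmund inequality, applied to $D^2$, gives $|D|\ge2^{-l-2}a_l$ with conditional probability at least $3/128$.

The sign $\tau_l$ is independent of everything else. Whatever the other blocks contribute, at least one of its two values makes the absolute error for $\psi_1$ at least $b_l|D|$. With conditional probability at least $3/256$, this error is therefore at least

$$2^{-l-2}a_lb_l=2^{-l-2}n^{\gamma-1/2}\ge l/\sqrt n.$$

**Fixing the signs.** Let $\pi_l(\sigma,\tau)$ be the sampling probability that, at $n=n_l$, at least one of the two absolute errors is at least $l/\sqrt n$. The two cases give $E\pi_l\ge(3/256)(1-1/n_l)$. By the reverse Fatou lemma, some fixed signs satisfy $\limsup_l\pi_l>0$. For these signs, one of the two root-$n$ errors is not bounded in probability.

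For the second class, replace $\beta_{lj}(\xi_P)$ by $\mathbf 1\{X=(l,j)\}$ throughout. ∎
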